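\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cS{\mathcal{S}}
\def\sH{\mathsf{H}}
\def\vol{\mathrm{vol}}
\def\tr{\mathrm{tr}\,}
\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\def\bra{\langle}
\def\ket{\rangle}
\def\eps{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\hbox{\rule[-2pt]{3pt}{6pt}}\par\medskip}
\newcommand{\pf}{\noindent\textit{Proof}\quad}
\newcommand{\rem}[1]{\par\vskip 0.3cm\noindent{\bf Remark #1}\quad}

\begin{document}

\title{An isoperimetric inequality for the counting statistics
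of the Heisenberg family of determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Heisenberg family of determinantal point processes on $\C^D$, $D \in \N$,
extends the Ginibre process to several complex variables.
We prove that, for every $D$, among all Borel windows of a given finite
positive volume, balls minimize the probability generating function of the
number of points at every argument $z \geq 0$.
For $z \neq 1$ they are the only minimizers up to null sets.
In particular, balls have the smallest hole probability and the smallest
entanglement entropy.
For $D=1$ the inequality follows from a known majorization theorem,
whose analogue for eigenvalues is false when $D \geq 2$.
We use instead a rearrangement inequality for determinants of sums of tensor
products of positive semidefinite matrices, which contains the inequalities
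of Fiedler and of Oppenheim.
Two limits of the main theorem give a sharp Saint-Venant type inequality
for the complex Monge--Amp\`ere energy, and a symmetrization principle for
Lipschitz plurisubharmonic functions on the ball that vanish on the boundary.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Main Results}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\Xi=\sum_i \delta_{X_i}$ be a translation invariant point process on
$\C^D \simeq \R^{2D}$, $D \in \N:=\{1,2,\dots\}$.
By a \textit{window} we mean a Borel set $\Lambda$ with
$0<\vol(\Lambda)<\infty$.
The mean of the number $\Xi(\Lambda)$ of points in a window depends only on
its volume, while the fluctuations depend also on its shape.
This dependence is pronounced in \textit{hyperuniform} systems \cite{Tor18},
where fluctuations in large windows are much smaller than those of a Poisson
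process. Besides the variance, one would like to know the probabilities of
large excesses and deficits of points, as in the work of Jancovici, Lebowitz
and Manificat on Coulomb systems \cite{JLM93}.
The extreme case is the \textit{hole probability} $\bP(\Xi(\Lambda)=0)$.

We study these quantities for the following processes.
For $x=(x_1,\dots,x_D)$ and $y \in \C^D$ we write
$x\cdot\overline{y}=\sum_\ell x_\ell \overline{y_\ell}$, and $dx$ denotes the
Lebesgue measure.

\begin{df}
\label{def:H}
The Heisenberg determinantal point process (DPP) $\Xi=\Xi_{\sH_D}$ on $\C^D$
has the correlation kernel $K(x,y)=e^{x\cdot\overline{y}}$ with respect to the
measure $\lambda(dx)=\pi^{-D}e^{-|x|^2}dx$.
\end{df}

The law of $\Xi$ is invariant under translations and unitary maps, its
density is $\pi^{-D}$, and $D=1$ gives the Ginibre DPP.
Matsui, Katori and Shirai \cite{MKS21} computed the number variance in the
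ball $\B_R:=\{x\in\C^D:|x|<R\}$ exactly and determined its surface-order
asymptotics. They also treated polydisks and compared the two shapes.
For both shapes the restricted kernel is diagonal in the monomials, so that
the whole law of the count is explicit.
No such description is available for a general window.
What is known about rare events there is mostly asymptotic; see Adhikari and
Reddy \cite{AR17} for planar holes, and Berman \cite{Ber14} and
Eum \cite{Eum26} for large deviation principles in several variables, whose
rate functions involve the complex Monge--Amp\`ere operator.

In the present paper we compare the counting statistics of an arbitrary
window with those of the ball, at every finite volume. Put
\[
p_k(R):=\int_0^{R^2}\frac{u^k e^{-u}}{k!}\,du, \qquad k\in\N_0:=\{0,1,\dots\}.
\]
For an integrable function $f\geq 0$, let $f^*$ be its symmetric decreasing
rearrangement. We use the convention $0^0=1$.

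\begin{thm}
\label{thm:main}
Let $D\in\N$.
\begin{description}
\item[{\rm (i)}]
If $f\geq 0$ is integrable on $\C^D$ and $t\in\R$ satisfies $1+tf\geq 0$, then
\begin{equation}
\bE\Big[\prod_i \big(1+tf(X_i)\big)\Big]
\geq \bE\Big[\prod_i \big(1+tf^*(X_i)\big)\Big].
\label{eqn:main_f}
\end{equation}
\item[{\rm (ii)}]
If $\Lambda$ is a window and $\vol(\Lambda)=\vol(\B_R)$, then for all $z\geq 0$,
\begin{equation}
\bE\big[z^{\Xi(\Lambda)}\big]\geq \bE\big[z^{\Xi(\B_R)}\big]
=\prod_{n=0}^{\infty}
\big\{1+(z-1)p_{n+D-1}(R)\big\}^{\binom{n+D-1}{D-1}}.
\label{eqn:main}
\end{equation}
For each $z\neq 1$, equality holds if and only if $\Lambda$ is a ball up to a
null set.
\end{description}
\end{thm}

Let $T_\Lambda$ be the Toeplitz operator with symbol $1_\Lambda$ on the
Bargmann--Fock space (see Section \ref{sec:Toeplitz}).
Its eigenvalues $\mu_j\in(0,1)$ are the nonzero eigenvalues of the kernel $K$
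restricted to $\Lambda$. The quantity
\[
\cS(\Lambda):=-\sum_j\{\mu_j\log\mu_j+(1-\mu_j)\log(1-\mu_j)\}\in(0,\infty]
\]
is the \textit{entanglement entropy} of $\Lambda$ in the filled lowest Landau
level; see \cite{CE20} for its area law.

\begin{cor}
\label{cor:prob}
Let $D\in\N$ and let $\Lambda$ be a window with $\vol(\Lambda)=\vol(\B_R)$.
\begin{description}
\item[{\rm (i)}]
$\bP(\Xi(\Lambda)=0)\geq \bP(\Xi(\B_R)=0)$, and the minimal value satisfies
\begin{equation}
\log\bP(\Xi(\B_R)=0)\sim-\frac{R^{2D+2}}{D!\,(D+1)^2}
\quad\mbox{as $R\to\infty$}.
\label{eqn:hole}
\end{equation}
\item[{\rm (ii)}]
$\cS(\Lambda)\geq\cS(\B_R)$.
\item[{\rm (iii)}]
For every $k\in\N$,
\[
\bP(\Xi(\Lambda)=k)\geq\frac{k^ke^{-k}}{k!}\,\bP(\Xi(\B_R)=k).
\]
\end{description}
In {\rm (i)} and {\rm (ii)}, equality holds only for balls, up to null sets.
\end{cor}

The factor in (iii) is at least $1/(e\sqrt{k})$.
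Hence, in every regime in which $\bP(\Xi(\B_R)=k)$ decays faster than all
powers of $k$, the ball minimizes $\log\bP(\Xi(\Lambda)=k)$ to leading order,
uniformly over windows of the same volume.

\rem{1}
Two spectral quantities were known to be extremal for the ball in every
dimension. One is $\tr T_\Lambda^2$, or equivalently the number variance,
by the Riesz rearrangement inequality (see \cite{NR24}).
This is the second order term of (\ref{eqn:main}) at $z=1$.
The other is the largest eigenvalue, by the theorem of Nicola and Tilli
\cite{NT22}.
For $D=1$, De Palma \cite{DeP18}, building on De Palma, Trevisan and
Giovannetti \cite{DTG16}, proved a majorization theorem for Husimi functions.
Its dual form says that the disk maximizes every partial sum of the
eigenvalues of $T_\Lambda$ (Lemma \ref{lem:planar} below; see also
\cite{NRT25} for circularly symmetric sets).
The inequalities of Theorem \ref{thm:main} for $D=1$ follow from this by
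concavity. The new case is $D\geq 2$.

\rem{2}
For $D\geq 2$ the ball does not maximize the sum of the two largest
eigenvalues. Indeed, the ellipsoid
\[
e^{-\eps}|x_1|^2+e^{\eps}|x_2|^2+\sum_{\ell\geq 3}|x_\ell|^2<R^2
\]
has the volume of $\B_R$, and the monomials are eigenfunctions for it.
The eigenvalue of the constant function is even in $\eps$.
The eigenvalue of $x_1$ has derivative at $\eps=0$ equal to a positive
multiple of the spherical mean of $|x_1|^2(|x_1|^2-|x_2|^2)$, which is
positive. Thus (\ref{eqn:main}) does not come from a majorization of
eigenvalues.

\vskip 0.3cm
The passage from $D=1$ to general $D$ rests on a matrix inequality.
For a Hermitian matrix $B$, let $B^{\downarrow}$ be the diagonal matrix of its
eigenvalues in nonincreasing order.

\begin{prop}
\label{prop:matrix}
Let $B_1,\dots,B_r$ be positive semidefinite $n\times n$ matrices and
$E_1,\dots,E_r$ positive semidefinite $m\times m$ matrices. Then
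\begin{equation}
\det\Big(\sum_{\alpha=1}^r B_\alpha\otimes E_\alpha\Big)
\geq
\det\Big(\sum_{\alpha=1}^r B_\alpha^{\downarrow}\otimes E_\alpha\Big).
\label{eqn:matrix}
\end{equation}
\end{prop}

\rem{3}
The matrices $E_\alpha$ are not rearranged and need not commute.
For $m=1$ and $r=2$, (\ref{eqn:matrix}) is Fiedler's inequality \cite{Fie71}.
If one term is $I\otimes I$ and the others have rank one, it says that
$\det(I+U\circ C)\geq\det(I+C)$ for the entrywise product of a correlation
matrix $U$ with $C\geq 0$. This is a form of Oppenheim's inequality
\cite{Opp30}.
A majorization for two terms, with both tensor factors rearranged, is due to
Alhejji \cite{Alh24}.

\vskip 0.3cm
Theorem \ref{thm:main} has deterministic consequences in pluripotential
theory. We put $dd^c:=\sqrt{-1}\,\partial\overline{\partial}/(2\pi)$ and
$\omega:=dd^c|x|^2$, so that $\int_{\B_R}\omega^D=R^{2D}$.

\begin{cor}
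\label{cor:MA}
Let $D\in\N$.
\begin{description}
\item[{\rm (i)}]
Let $u$ be a real smooth function with compact support such that $|x|^2+u$ is
plurisubharmonic, and let $\vol(\{u>0\})=\vol(\B_R)$, $R>0$. Then
\begin{equation}
\sum_{j=0}^D\int_{\C^D}u\,(\omega+dd^cu)^j\wedge\omega^{D-j}
\leq\frac{R^{2D+2}}{D+1},
\label{eqn:SV}
\end{equation}
and the constant is optimal.
\item[{\rm (ii)}]
Let $u$ be Lipschitz on $\overline{\B_1}$, plurisubharmonic in $\B_1$ and zero
on $\partial\B_1$. Let $u_*$ be its radially increasing rearrangement in
$\B_1$, and $v$ the largest plurisubharmonic minorant of $u_*$.
With $\cE(u):=\int_{\B_1}(-u)(dd^cu)^D$, we have $\cE(v)\leq\cE(u)$.
In particular, there is a constant $C_D$ depending only on $D$ such that
\begin{equation}
\cE(u)\leq 1\quad\Longrightarrow\quad
\int_{\B_1}\exp\big(D|u|^{1+1/D}\big)dx\leq C_D.
\label{eqn:MT}
\end{equation}
\end{description}
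\end{cor}

\rem{4}
For $D=1$, (\ref{eqn:SV}) is a form of Saint-Venant's inequality for torsional
rigidity. Berman and Berndtsson \cite{BB14} proved (ii), including the sharp
Moser--Trudinger inequality (\ref{eqn:MT}), for functions invariant under
$x\mapsto e^{\sqrt{-1}\theta}x$. In that case $v=u_*$.

\rem{5}
We do not know whether
$\bE[\phi(\Xi(\Lambda))]\geq\bE[\phi(\Xi(\B_R))]$ holds for every convex
function $\phi$ when $D\geq 2$. Theorem \ref{thm:main} gives this for the
exponentials and their positive mixtures.

\vskip 0.3cm
Section \ref{sec:prelim} collects facts on Toeplitz operators and
rearrangements. In Section \ref{sec:sym} we prove Proposition
\ref{prop:matrix} and deduce that symmetrization along parallel complex lines
does not increase the generating functional.
Theorem \ref{thm:main} and the corollaries are proved in Section
\ref{sec:proofs}. Appendix \ref{sec:app} contains a proof of the planar
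majorization.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Toeplitz operators and generating functionals}
\label{sec:Toeplitz}

Let $\cF_D$ be the Bargmann--Fock space of entire functions in
$L^2(\C^D,\lambda)$. It has the orthonormal basis
$\varphi_n(x)=x^n/\sqrt{n!}$, $n\in\N_0^D$, and
$\cF_D=\cF_1\otimes\cF_{D-1}$.
The function $k_x:=e^{-|x|^2/2}K(\cdot,x)$ is a unit vector, and $k_xk_x^*$
denotes the projection onto it. For a real function $f$ we put
\[
T_f:=\int_{\C^D}f(x)\,k_xk_x^*\,\frac{dx}{\pi^D},
\qquad\mbox{so that}\qquad
\bra T_fF,F\ket=\int_{\C^D}f|F|^2\,d\lambda .
\]
The constant symbol $1$ gives the identity, and $T_\Lambda:=T_{1_\Lambda}$.
If $f$ is integrable, then $T_f$ is of trace class, with
$\tr T_f=\pi^{-D}\int f\,dx$ and trace norm
$\|T_f\|_1\leq\pi^{-D}\|f\|_{L^1}$.
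A nonzero entire function vanishes only on a null set.
Hence $T_f$ is injective whenever $f\geq 0$ is not almost everywhere zero.
In particular, all eigenvalues of $T_\Lambda$ lie in $(0,1)$.

For integrable $f$, expansion of the product in correlation functions gives
\begin{equation}
\bE\Big[\prod_i\big(1+tf(X_i)\big)\Big]=\det(I+tT_f),
\label{eqn:Fred}
\end{equation}
and $\Xi(\Lambda)$ is distributed as a sum of independent Bernoulli variables
whose means are the eigenvalues of $T_\Lambda$ \cite{ST03,HKPV06}.
If $1+tf\geq 0$, then $I+tT_f=T_{1+tf}$ is nonnegative and injective.
It is a compact perturbation of $I$, and so it is invertible.
We may therefore define
\[
\Phi_t(f):=\log\det(I+tT_f)\in\R .
\]
This functional is continuous in $L^1$, and by (\ref{eqn:Fred}) it is
invariant under translations and unitary changes of variables.

We use two standard facts on trace class operators \cite{Sim05}.
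First, if $S$ and $S'$ are self-adjoint and $I+S$, $I+S'$ are positive and
invertible, then
\begin{equation}
\log\det(I+S')-\log\det(I+S)\leq\tr\big[(I+S)^{-1}(S'-S)\big],
\label{eqn:concave}
\end{equation}
with equality only for $S=S'$.
This is $\log(1+s)\leq s$ applied to the eigenvalues of
$(I+S)^{-1/2}(S'-S)(I+S)^{-1/2}$.
Second, for $\tau\geq 0$ on $\cF_1$, let $\tau^{\downarrow}$ be the operator
that is diagonal in $\varphi_0,\varphi_1,\dots$ and has the eigenvalues of
$\tau$ in nonincreasing order as entries. Then
\begin{equation}
\|\tau^{\downarrow}-\sigma^{\downarrow}\|_1\leq\|\tau-\sigma\|_1 .
\label{eqn:Lidskii}
\end{equation}

\subsection{Rearrangements along complex lines}
\label{sec:rearr}

We refer to \cite[Chapter 3]{LL01} for the basic properties of
$f\mapsto f^*$. In particular, this map preserves order and is a contraction
in $L^1$.
Given a unit vector $e\in\C^D$, write $x=we+y$ with $w\in\C$ and $y$ in the
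complex orthogonal complement of $e$.
Let $f^{e}$ be obtained from $f\geq 0$ by replacing, for each $y$, the function
$w\mapsto f(we+y)$ by its planar symmetric decreasing rearrangement.
The set $A^e$ is defined in the same way from a set $A$.

\begin{lem}
\label{lem:iterate}
Let $f\geq 0$ be Lipschitz with compact support.
Let $\Phi$ be an $L^1$-continuous functional on the functions equimeasurable
with $f$, such that $\Phi(g^e)\leq\Phi(g)$ for all $g$ and $e$.
Then $\Phi(f^*)\leq\Phi(f)$.
\end{lem}

\pf
Suppose that $f$ is $L$-Lipschitz and supported in $\overline{\B_\rho}$.
The planar Brunn--Minkowski inequality, applied to the slices, gives
$A^e+\B_r\subset(A+\B_r)^e$ for bounded open sets $A$.
A function $g\geq 0$ is $L$-Lipschitz exactly when
$\{g>a+Lr\}+\B_r\subset\{g>a\}$ for all $a,r>0$.
Hence $g\mapsto g^e$ preserves this property.
It also preserves the property of being supported in $\overline{\B_\rho}$.

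Consider the $L$-Lipschitz functions $g\geq 0$ supported in
$\overline{\B_\rho}$ with $g^*=f^*$ and $\Phi(g)\leq\Phi(f)$.
They form a nonempty set that is compact in the uniform norm and stable under
all the maps $g\mapsto g^e$. Choose $g$ in it minimizing $\int|x|^2g\,dx$.
Since $|x|^2=|w|^2+|y|^2$ is strictly increasing in $|w|$, this integral is
strictly smaller for $g^e$ unless $g^e=g$. Thus $g^e=g$ for every $e$.
The rotations of the coordinate $w$, for all choices of $e$, generate the
unitary group. So $g$ is radial, and it is nonincreasing along rays from the
origin. Therefore $g=f^*$.
\qed

\subsection{The planar case}

\begin{lem}
\label{lem:planar}
Let $f\geq 0$ be integrable on $\C$, and let $\mu_0\geq\mu_1\geq\cdots$ be the
eigenvalues of $T_f$ on $\cF_1$. The operator $T_{f^*}$ is diagonal in the
monomials, and its entries $\nu_j:=\bra T_{f^*}\varphi_j,\varphi_j\ket$ satisfy
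\begin{equation}
\sum_{j<k}\mu_j\leq\sum_{j<k}\nu_j\quad(k\in\N),
\qquad
\sum_{j\geq 0}\mu_j=\sum_{j\geq 0}\nu_j .
\label{eqn:planar}
\end{equation}
If $f=1_A$ and $\mu_0=\nu_0$, then $A$ is a disk (possibly empty) up to a null
set.
\end{lem}

As explained in Remark 1, (\ref{eqn:planar}) is a dual form of a theorem in
\cite{DeP18}. A direct proof is given in Appendix \ref{sec:app}.
The last assertion is the equality case in the theorem of Nicola and Tilli
\cite{NT22}, which states that $\|T_A\|\leq 1-e^{-\vol(A)/\pi}$, with equality
only for disks.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Symmetrization of Determinants}
\label{sec:sym}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{A superharmonic function}

We first take the $B_\alpha$ to be projections and move all their ranges by a
single invertible matrix.
Fix finitely many $m\times m$ matrices $E_\alpha\geq 0$ and nonzero subspaces
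$V_\alpha\subset\C^n$ of dimensions $d_\alpha$.
Assume that $V_\alpha=\C^n$ and $E_\alpha>0$ for one index $\alpha$.
Let $\Pi(V)$ denote the orthogonal projection onto $V$.
On the cone of positive definite $n\times n$ matrices $H$, define the smooth
function
\begin{equation}
F_V(H):=\log\det\Big(\sum_\alpha\Pi(H^{-1/2}V_\alpha)\otimes E_\alpha\Big).
\label{eqn:F}
\end{equation}
Let $W$ run over an orthonormal basis of the real space of Hermitian
$n\times n$ matrices with inner product $\tr WW'$, and put
\[
\cL F(H):=\sum_W\frac{d^2}{ds^2}
F\big(H+sH^{1/2}WH^{1/2}\big)\Big|_{s=0}.
\]
This is an elliptic operator with smooth coefficients and no lower order
terms. We recall that
\begin{equation}
\sum_W WYW=(\tr Y)\,I\qquad\mbox{for every $n\times n$ matrix $Y$}.
\label{eqn:sumW}
\end{equation}

\begin{lem}
\label{lem:super}
$\cL F_V\leq 0$.
\end{lem}

\pf
Represent $V_\alpha$ as the range of an $n\times d_\alpha$ matrix $v_\alpha$,
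and put
\[
H_\alpha:=v_\alpha(v_\alpha^*H^{-1}v_\alpha)^{-1}v_\alpha^* .
\]
Then $\Pi(H^{-1/2}V_\alpha)=H^{-1/2}H_\alpha H^{-1/2}$, and so
\begin{equation}
F_V(H)=\log\det\Big(\sum_\alpha H_\alpha\otimes E_\alpha\Big)-m\log\det H .
\label{eqn:F2}
\end{equation}
This formula shows that $F_V(H^{1/2}H'H^{1/2})=F_{H^{-1/2}V}(H')$.
It is therefore enough to prove the lemma at $H=I$, for all $V$.

Choose the $v_\alpha$ to be isometries, and write $\Pi_\alpha=\Pi(V_\alpha)$.
For $H=I+sW$,
\[
H_\alpha=\Pi_\alpha+s\,\Pi_\alpha W\Pi_\alpha
-s^2\,\Pi_\alpha W(I-\Pi_\alpha)W\Pi_\alpha+O(s^3).
\]
Put
\[
T:=\sum_\alpha\Pi_\alpha\otimes E_\alpha,\qquad A:=T^{-1},\qquad
T_W:=\sum_\alpha\Pi_\alpha W\Pi_\alpha\otimes E_\alpha .
\]
Differentiating (\ref{eqn:F2}) twice and using (\ref{eqn:sumW}), we obtain
\begin{equation}
\cL F_V(I)=-2\sum_\alpha(n-d_\alpha)\,\tr[A(\Pi_\alpha\otimes E_\alpha)]
-\sum_W\tr[AT_WAT_W]+mn^2 .
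\label{eqn:LF}
\end{equation}

We rewrite this on the space $\C^n\otimes\C^n\otimes\C^m$. Define
\begin{gather*}
M:=\sum_\alpha\Pi_\alpha\otimes\Pi_\alpha\otimes E_\alpha,\\
T^{(1)}:=\sum_\alpha\Pi_\alpha\otimes I\otimes E_\alpha,\qquad
T^{(2)}:=\sum_\alpha I\otimes\Pi_\alpha\otimes E_\alpha ,
\end{gather*}
and let $A_i$ be the inverse of $T^{(i)}$.
Thus $A_i$ is the copy of $A$ acting on the $i$-th and the third factors.
We have
\[
\sum_\alpha\tr[A(\Pi_\alpha\otimes E_\alpha)]=nm,\qquad
\sum_\alpha d_\alpha\,\tr[A(\Pi_\alpha\otimes E_\alpha)]=\tr A_1M=\tr A_2M .
\]
We claim also that
\begin{equation}
\sum_W\tr[AT_WAT_W]=\tr[A_1MA_2M].
\label{eqn:double}
\end{equation}
Both sides are bilinear in the two occurrences of $A$, so we may replace the
first by $a\otimes c$ and the second by $a'\otimes c'$.
Then the right-hand side equals
\[
\sum_{\alpha,\beta}\tr[a\Pi_\alpha\Pi_\beta]\;
\tr[\Pi_\alpha a'\Pi_\beta]\;\tr[cE_\alpha c'E_\beta],
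\]
and so does the left-hand side, by (\ref{eqn:sumW}) with
$Y=\Pi_\alpha a'\Pi_\beta$. This proves (\ref{eqn:double}).

The triple tensor product has dimension $mn^2$.
Hence (\ref{eqn:LF}) becomes
\begin{align*}
\cL F_V(I)&=-mn^2+\tr A_1M+\tr A_2M-\tr[A_1MA_2M]\\
&=-\tr\big[(I-M^{1/2}A_1M^{1/2})(I-M^{1/2}A_2M^{1/2})\big].
\end{align*}
Since $0\leq\Pi_\alpha\leq I$, we have $0\leq M\leq T^{(i)}$, and therefore
$M^{1/2}A_iM^{1/2}\leq I$ for $i=1,2$.
The trace of a product of two positive semidefinite matrices is nonnegative,
and the lemma follows.
\qed

\subsection{Proof of Proposition \ref{prop:matrix}}

If $B\geq 0$ has eigenvalues $b_1\geq\dots\geq b_n$ and $b_{n+1}:=0$, then
\[
B=\sum_{d=1}^n(b_d-b_{d+1})\Pi_d,\qquad
B^{\downarrow}=\sum_{d=1}^n(b_d-b_{d+1})\Pi_d^{\downarrow},
\]
where $\Pi_d$ projects onto the first $d$ eigenvectors.
Absorbing the coefficients into the $E_\alpha$, we may assume that each
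$B_\alpha$ is a projection of some rank $d_\alpha\geq 1$.
By continuity we may add the term $I\otimes\eps I$, $\eps>0$, on both sides.

Keep the $d_\alpha$ and $E_\alpha$ fixed. Choose subspaces $V_\alpha$ of
dimensions $d_\alpha$ that minimize
$\det(\sum_\alpha\Pi(V_\alpha)\otimes E_\alpha)$.
They exist because Grassmannians are compact.
The function $F_V$ in (\ref{eqn:F}) then attains its minimum at $H=I$.
By Lemma \ref{lem:super} and Hopf's strong minimum principle
\cite[Theorem 3.5]{GT01}, $F_V$ is constant on the cone of positive definite
matrices.

Take an orthonormal basis $e_1,\dots,e_n$ in general position, so that each
$V_\alpha$ meets the span of $e_{d_\alpha+1},\dots,e_n$ only in $0$.
Then $V_\alpha$ has a basis of the form
$e_i+\sum_{j>d_\alpha}c_{ij}e_j$, $i\leq d_\alpha$.
Define $H_\delta$ by $H_\delta^{-1/2}e_j=\delta^je_j$.
As $\delta\downarrow 0$, the subspace $H_\delta^{-1/2}V_\alpha$ converges to the
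span of $e_1,\dots,e_{d_\alpha}$, for every $\alpha$.
Since $F_V(H_\delta)=F_V(I)$, these nested subspaces are also minimizers.
Their projections are the matrices $B_\alpha^{\downarrow}$, up to a common
unitary conjugation. This proves (\ref{eqn:matrix}).
\qed

\subsection{Symmetrization for the Heisenberg family}

\begin{prop}
\label{prop:Steiner}
Let $f\geq 0$ be integrable on $\C^D$, let $1+tf\geq 0$, and let $e$ be a unit
vector. Then
\[
\Phi_t(f^e)\leq\Phi_t(f).
\]
If equality holds with $t\neq 0$ and $f=1_\Lambda$, then almost every complex
line parallel to $e$ meets $\Lambda$ in a disk (possibly empty), up to a planar
null set.
\end{prop}

\pf
By unitary invariance we take $e=(1,0,\dots,0)$ and write
$x=(w,y)\in\C\times\C^{D-1}$. For $D=1$ the second factor is a point and
$\cF_0=\C$. Let $\tau_y:=T_{f(\cdot,y)}$ on $\cF_1$, and let
$E(dy):=\pi^{1-D}k_yk_y^*\,dy$ on $\cF_{D-1}$. Then
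\[
T_f=\int\tau_y\otimes E(dy),\qquad \int E(dy)=I,\qquad I+t\tau_y\geq 0 .
\]

\noindent\textit{Step 1.} We show that
\begin{equation}
\det\Big(I+t\int\tau_y\otimes E(dy)\Big)\geq
\det\Big(I+t\int\tau_y^{\downarrow}\otimes E(dy)\Big).
\label{eqn:step1}
\end{equation}
Both sides make sense for every integrable map $y\mapsto\tau_y$ into the trace
class with $\tau_y\geq 0$ and $I+t\tau_y\geq 0$.
By (\ref{eqn:Lidskii}), both are continuous for the norm
$\int\|\tau_y\|_1dy$.
So we may assume that $\tau_y$ takes finitely many values $\tau_\alpha$, on
the sets $Y_\alpha$ of a partition of $\C^{D-1}$.
After a compression we may also assume that these values act on the span of
$\varphi_0,\dots,\varphi_{n-1}$.

Let $E_\alpha$ be the compression of $E(Y_\alpha)$ to the first $m$ basis
vectors of $\cF_{D-1}$, and let $B_\alpha:=I+t\tau_\alpha\geq 0$ on $\C^n$.
Since $\sum_\alpha E_\alpha=I$,
\[
I+t\sum_\alpha\tau_\alpha\otimes E_\alpha=\sum_\alpha B_\alpha\otimes E_\alpha .
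\]
For $t\geq 0$ we have $B_\alpha^{\downarrow}=I+t\tau_\alpha^{\downarrow}$.
For $t<0$ the same holds after reversing the basis of $\C^n$, and this
reversal does not depend on $\alpha$.
Proposition \ref{prop:matrix} now gives (\ref{eqn:step1}) for the compressed
operators. Letting $m$ increase to $\dim\cF_{D-1}$ proves (\ref{eqn:step1}).

\medskip
\noindent\textit{Step 2.}
Let $\mu_j(y)$ and $\nu_j(y)$ be the numbers in Lemma \ref{lem:planar} for
$f(\cdot,y)$, and put
\[
M_j:=\int\mu_j(y)E(dy),\qquad N_j:=\int\nu_j(y)E(dy).
\]
Then $\int\tau_y^{\downarrow}\otimes E(dy)=\bigoplus_jM_j$ and
$T_{f^e}=\bigoplus_jN_j$.
By Section \ref{sec:Toeplitz}, $1+t\mu_j(y)$ and $1+t\nu_j(y)$ are positive for
almost every $y$, and so $I+tM_j$ and $I+tN_j$ are positive and invertible.

Put $G_j:=t(I+tM_j)^{-1}$. Since $M_0\geq M_1\geq\dots\geq 0$, we have
$G_0\leq G_1\leq\dots\leq tI$ for either sign of $t$.
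By (\ref{eqn:planar}), the operators $C_j:=\sum_{i\leq j}(N_i-M_i)$ are
positive semidefinite and $\tr C_j\to 0$.
Using (\ref{eqn:step1}), then (\ref{eqn:concave}), and then summation by
parts, we find
\begin{align*}
\Phi_t(f^e)-\Phi_t(f)
&\leq\sum_{j\geq 0}\{\log\det(I+tN_j)-\log\det(I+tM_j)\}\\
&\leq\sum_{j\geq 0}\tr[G_j(N_j-M_j)]
=-\sum_{j\geq 0}\tr[(G_{j+1}-G_j)C_j]\leq 0 .
\end{align*}

If equality holds and $t\neq 0$, then every application of
(\ref{eqn:concave}) above is an equality. In particular $M_0=N_0$.
Taking traces and using $\mu_0\leq\nu_0$, we get $\mu_0(y)=\nu_0(y)$ for almost
every $y$. The last assertion of Lemma \ref{lem:planar} completes the proof.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Main Results}
\label{sec:proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Proof of the inequalities in Theorem \ref{thm:main}}

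For Lipschitz $f$ with compact support, Proposition \ref{prop:Steiner} and
Lemma \ref{lem:iterate} give $\Phi_t(f^*)\leq\Phi_t(f)$.
A general $f$ is an $L^1$ limit of such functions $f_j\geq 0$ with
$1+tf_j\geq 0$, and then $f_j^*\to f^*$ in $L^1$.
With (\ref{eqn:Fred}) this proves (\ref{eqn:main_f}).

Taking $f=1_\Lambda$ and $t=z-1$ gives the inequality in (\ref{eqn:main}).
The operator $T_{\B_R}$ is diagonal in the monomials.
If $\varphi$ is a normalized monomial of total degree $n$, then $|x|^2$ has
the gamma distribution with parameter $n+D$ under $|\varphi|^2d\lambda$.
So the corresponding eigenvalue is $p_{n+D-1}(R)$, with multiplicity
$\binom{n+D-1}{D-1}$. This gives the product formula.

\subsection{Proof of the equality case in Theorem \ref{thm:main}}

Every ball gives equality, by translation invariance.
Conversely, suppose that equality holds for $\Lambda$ and some $t=z-1\neq 0$.
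Then $\Lambda$ minimizes $\Phi_t(1_\Lambda)$ among windows of its volume.
So equality holds in Proposition \ref{prop:Steiner} for every $e$.
This finishes the proof for $D=1$, and we assume $D\geq 2$.

\medskip
\noindent\textit{Step 1: $\Lambda$ is convex up to a null set.}
Fix $\theta\in(0,1)$. In each direction, almost every slice of $\Lambda$ is a
disk. By Fubini's theorem, with polar coordinates for $x'-x$,
\[
1_\Lambda(x)1_\Lambda(x')\leq 1_\Lambda(\theta x+(1-\theta)x')
\quad\mbox{for almost every $(x,x')$}.
\]
Let $a$ and $a'$ be density points of $\Lambda$, and choose $x$ and $x'$
independently and uniformly in the balls of radius $\eps$ around them.
Then $\theta x+(1-\theta)x'$ lies in $\Lambda$ with probability tending to $1$
as $\eps\to 0$.
For some $c>0$, this point has density at least $c\eps^{-2D}$ on the ball of
radius $c\eps$ around $\theta a+(1-\theta)a'$.
Hence the set of density points is convex.

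We may thus assume that $\Lambda$ is open and convex.
It is bounded, because its volume is finite and positive.
The nonempty parallel slices of such a set vary continuously.
Therefore \textit{every} complex line that meets $\Lambda$ meets it in a disk.

\medskip
\noindent\textit{Step 2: $\Lambda$ is a Hermitian ellipsoid.}
This characterization is due to Arocha, Bracho and Montejano \cite{ABM}.
We include a short proof.
By Alexandrov's theorem, $\partial\Lambda$ is twice differentiable at some
point. We move this point to the origin, with inner normal $(1,0,\dots,0)$, and
write $x=(w,y)$. Then $\Lambda\subset\{\Re w>0\}$, and near the origin the
boundary is given by
\[
\Re w=Q(\Im w,y)+o(|\Im w|^2+|y|^2)
\]
with a real quadratic form $Q$.

For $a\in\C^{D-1}$, the slice $\{w:(w,wa)\in\Lambda\}$ is a nonempty disk
tangent to the imaginary axis at $0$.
So it equals $\{\Re w>q(a)|w|^2\}$ for some $q(a)>0$.
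Comparing the two descriptions of the boundary to second order gives
$q(a)=Q(1,\sqrt{-1}\,a)$.
Thus $q$ is a real polynomial of degree at most two, and
\[
\Lambda=\{(w,y):w\neq 0,\ \Re w>|w|^2q(y/w)\}.
\]
Fix a real $w>0$ with $q(0)<1/w$.
The set $\{a:q(a)<1/w\}$ is a dilate of a hyperplane section of $\Lambda$, and
it contains $0$. Hence each complex line through $0$ meets it in a disk.
On each such line the quadratic part of $q$ must be a positive multiple of
$|a|^2$. So this quadratic part is a positive definite Hermitian form.
It follows that $|w|^2q(y/w)$ extends to a positive definite Hermitian form
$h$ on $\C^D$, and $\Lambda=\{x:\Re w>h(x)\}$.
After a translation and a unitary map,
\[
\Lambda=\Big\{x:\sum_{\ell=1}^D|x_\ell|^2/a_\ell<1\Big\},
\qquad a_1,\dots,a_D>0 .
\]

\noindent\textit{Step 3: all the $a_\ell$ are equal.}
Put $U(x):=\bra T_\Lambda(I+tT_\Lambda)^{-1}k_x,k_x\ket$, a positive continuous
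function. Note that
$t(I+tT_\Lambda)^{-1}=tI-t^2T_\Lambda(I+tT_\Lambda)^{-1}$.
For any window $\Lambda'$ of the same volume, minimality and
(\ref{eqn:concave}) give
\[
0\leq\Phi_t(1_{\Lambda'})-\Phi_t(1_\Lambda)
\leq\frac{t^2}{\pi^D}\Big(\int_\Lambda U\,dx-\int_{\Lambda'}U\,dx\Big).
\]
Hence $U$ is at least as large everywhere inside $\Lambda$ as it is anywhere
outside. So $U$ equals a constant $c>0$ on $\partial\Lambda$.

The operator $T_\Lambda$ is diagonal in the $\varphi_n$, with eigenvalues
$\mu_n\leq a^n/n!$, $n\in\N_0^D$, where $a=(a_1,\dots,a_D)$.
With $r_\ell=|x_\ell|^2$ we have $U(x)=e^{-\sum_\ell r_\ell}\Psi(r)$, where
\[
\Psi(r):=\sum_{n\in\N_0^D}\frac{\mu_n}{1+t\mu_n}\frac{r^n}{n!},
\qquad
|\Psi(r)|\leq C\exp\Big(2\sum_\ell\sqrt{a_\ell|r_\ell|}\Big),\quad r\in\R^D .
\]
The identity $\Psi(r)=c\,e^{\sum_\ell r_\ell}$ holds on the part of the
hyperplane $\sum_\ell r_\ell/a_\ell=1$ where all $r_\ell>0$.
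By analyticity it holds on the whole hyperplane.
The bound on $\Psi$ then forces $\sum_\ell r_\ell$ to be constant on this
hyperplane. Thus $a_1=\dots=a_D$, and $\Lambda$ is a ball.
\qed

\subsection{Proof of Corollary \ref{cor:prob}}

(i) The inequality and its equality case are Theorem \ref{thm:main} (ii) with
$z=0$. To prove (\ref{eqn:hole}), we use
$1-p_k(R)=e^{-R^2}\sum_{j\leq k}R^{2j}/j!$.
For $k\leq R^2$ the last term is the largest, and Stirling's formula gives
\[
-\log(1-p_k(R))=R^2\psi(k/R^2)+O(\log R),\qquad \psi(s):=1-s+s\log s .
\]
For $k>R^2$ we have $p_k(R)\leq 1/2$, so these factors contribute at most
$2\bE[\Xi(\B_R)]=O(R^{2D})$ to $-\log\bP(\Xi(\B_R)=0)$.
The product formula now yields
\[
\lim_{R\to\infty}\frac{-\log\bP(\Xi(\B_R)=0)}{R^{2D+2}}
=\int_0^1\frac{s^{D-1}}{(D-1)!}\,\psi(s)\,ds=\frac{1}{D!\,(D+1)^2}.
\]

(ii) That the entropy is determined by the counting statistics was observed by
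Klich and Levitov \cite{KL09}. We use the following form of this relation.
For $\mu\in[0,1]$,
\[
-\mu\log\mu-(1-\mu)\log(1-\mu)
=\int_0^\infty\frac{\log(1+(z-1)\mu)-\mu\log z}{(z-1)^2}\,dz .
\]
Indeed, both sides are continuous, vanish at $\mu=0,1$, and have second
derivative $-1/\{\mu(1-\mu)\}$.
The integrand is nonnegative, so summation over the eigenvalues gives
\[
\cS(\Lambda)=\int_0^\infty
\frac{\log\bE[z^{\Xi(\Lambda)}]-\bE[\Xi(\Lambda)]\log z}{(z-1)^2}\,dz .
\]
The mean depends only on the volume, and $\cS(\B_R)<\infty$.
Theorem \ref{thm:main} (ii) gives the inequality and its equality case.

(iii) Tilt the law of $\Xi(\Lambda)$ by $z^{\Xi(\Lambda)}$, $z>0$.
The result is the law of a sum $N_z$ of independent Bernoulli variables with
means $z\mu_j/(1+(z-1)\mu_j)$.
The mean of $N_z$ increases continuously from $0$ to $\infty$, and we choose
$z$ so that it equals $k$.

By Hoeffding's theorem \cite[Theorem 5]{Hoe56}, a sum of $n$ independent
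Bernoulli variables with integer mean $k$ takes the value $k$ with at least
the probability given by the binomial law with parameters $n$ and $k/n$.
Apply this after replacing the tail of the series for $N_z$ by one Bernoulli
variable with the same mean, and let $n\to\infty$.
We get $\bP(N_z=k)\geq k^ke^{-k}/k!$. Therefore
\begin{align*}
\bP(\Xi(\Lambda)=k)&=\bP(N_z=k)\,z^{-k}\,\bE[z^{\Xi(\Lambda)}]\\
&\geq\frac{k^ke^{-k}}{k!}\,z^{-k}\,\bE[z^{\Xi(\B_R)}]
\geq\frac{k^ke^{-k}}{k!}\,\bP(\Xi(\B_R)=k).
\end{align*}
This completes the proof.
\qed

\subsection{Proof of Corollary \ref{cor:MA} (i)}

For a weight $\phi$ on $\C^D$, define the Bergman density
\[
\rho_\phi(x):=\sup_F\frac{|F(x)|^2e^{-\phi(x)}}{\int|F|^2e^{-\phi}\,dx},
\]
where $F$ runs over the nonzero entire functions of finite norm.
We use the following known asymptotics \cite{Lin01}.
If $\phi$ is smooth and its complex Hessian is bounded above and below by
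positive constants, then
$k^{-D}\rho_{k\phi}\,dx\to(dd^c\phi)^D/D!$ pointwise as $k\to\infty$.
Moreover, by the sub-mean value inequality, $k^{-D}\rho_{k\phi}$ is bounded by
a constant that depends only on $D$ and on a bound for the second derivatives
of $\phi$.

Put $u_k(x):=ku(x/\sqrt{k})$ and $\phi_s:=|x|^2+su$, $0\leq s<1$.
By (\ref{eqn:Fred}) and a change of scale,
\[
-\frac{d}{ds}\log\bE\big[e^{-s\sum_iu_k(X_i)}\big]
=\tr\big[T_{e^{-su_k}}^{-1}T_{u_ke^{-su_k}}\big]
=k\int u\,\rho_{k\phi_s}\,dx .
\]
Integrating in $s$ and using dominated convergence, we obtain
\[
\lim_{k\to\infty}\frac{-\log\bE[e^{-\sum_iu_k(X_i)}]}{k^{D+1}}
=\frac{1}{(D+1)!}\sum_{j=0}^D\int u\,(\omega+dd^cu)^j\wedge\omega^{D-j}.
\]
On the other hand, Corollary \ref{cor:prob} (i) gives
\[
\bE\big[e^{-\sum_iu_k(X_i)}\big]\geq\bP\big(\Xi(\{u_k>0\})=0\big)
\geq\bP\big(\Xi(\B_{\sqrt{k}R})=0\big).
\]
With (\ref{eqn:hole}) this proves (\ref{eqn:SV}).

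For optimality, take $u=\chi(|x|^2)-|x|^2$, where $\chi$ is smooth, convex and
equal to $\max(\,\cdot\,,R^2)$ outside a small interval around $R^2$.
All terms in (\ref{eqn:SV}) are then nonnegative.
As the interval shrinks, $\vol(\{u>0\})$ tends to $\vol(\B_R)$, and the term
$j=0$ tends to $\int_{\B_R}(R^2-|x|^2)\,\omega^D=R^{2D+2}/(D+1)$.
\qed

\subsection{Proof of Corollary \ref{cor:MA} (ii)}

This is the limit in which many points are forced into a small window.
For bounded $g\geq 0$ with compact support and $n\in\N$, let $\Delta_n(g)$ be
the Gram determinant in $L^2(\pi^{-D}g\,dx)$ of the $\binom{n+D}{D}$ monomials
$\varphi_\alpha$ of total degree $|\alpha|\leq n$. We first show that
\begin{equation}
\Delta_n(g)\geq\Delta_n(g^*).
\label{eqn:Gram}
\end{equation}
Put $f_\eps(x):=\eps^{-2D-2n-1}g(x/\eps)$. The matrix of $T_{f_\eps}$ has entries
\[
\eps^{|\alpha|-n-1/2}\,\eps^{|\beta|-n-1/2}
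\int\varphi_\alpha\overline{\varphi_\beta}\;g\,e^{-\eps^2|x|^2}\frac{dx}{\pi^D},
\]
and the matrix of the integrals converges in trace norm as $\eps\to 0$.
In $I+T_{f_\eps}$, multiply each row and each column with index
$|\alpha|\leq n$ by $\eps^{n+1/2-|\alpha|}$.
The result converges to the direct sum of the Gram matrix and an identity
operator, the difference tending to zero in trace norm.
Thus $\eps^{\gamma}\det(I+T_{f_\eps})\to\Delta_n(g)$, with $\gamma$ independent
of $g$. Theorem \ref{thm:main} (i) gives (\ref{eqn:Gram}).

Next we recall a theorem of Berman and Boucksom \cite[Theorem A]{BB10}.
For a continuous function $Q$ on $\overline{\B_1}$, let $V_Q$ be the
regularized supremum of the plurisubharmonic functions on $\C^D$ that are at
most $Q$ on $\overline{\B_1}$ and at most $\log|x|^2+O(1)$ at infinity.
The Lebesgue measure on the ball has the Bernstein--Markov property for every
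such $Q$, and the theorem gives
\begin{equation}
\lim_{n\to\infty}\frac{-1}{n\binom{n+D}{D}}
\log\frac{\Delta_n(e^{-nQ}1_{\B_1})}{\Delta_n(1_{\B_1})}
=\frac{1}{D+1}\sum_{j=0}^D\int(V_Q-V_0)(dd^cV_Q)^j\wedge(dd^cV_0)^{D-j}.
\label{eqn:BB}
\end{equation}
Here $V_0=\max(\log|x|^2,0)$.

The inequality $\cE(v)\leq\cE(u)$ is homogeneous, and $u$ is Lipschitz.
So we may assume that $\log|x|^2\leq u\leq 0$.
Then also $\log|x|^2\leq v\leq u_*\leq 0$.
Extend $u$ and $v$ by $\log|x|^2$ outside $\B_1$.
The extensions dominate $\log|x|^2$ and agree with it on the sphere, so they
are plurisubharmonic on $\C^D$.
Every competitor for $V_u$ or $V_{u_*}$ is at most $V_0$.
Hence these extensions are $V_u$ and $V_{u_*}$, respectively.

Both functions agree with $V_0$ outside the open ball, and $V_0=0$ inside it.
So the right-hand side of (\ref{eqn:BB}) equals $-\cE(u)/(D+1)$ for $Q=u$, and
$-\cE(v)/(D+1)$ for $Q=u_*$.
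Since $(e^{-nu}1_{\B_1})^*=e^{-nu_*}1_{\B_1}$, (\ref{eqn:Gram}) yields
$\cE(v)\leq\cE(u)$.

Finally, let $\cE(u)\leq 1$ and write the radial function $v$ as $-\eta(s)$,
$s=-\log|x|^2$. Then $\eta$ is concave and nondecreasing, $\eta(0)=0$, and
$\int_0^\infty\eta'(s)^{D+1}ds=\cE(v)\leq 1$.
Moser's one-dimensional lemma \cite{Mos71} states that, under these
conditions,
\[
\int_0^\infty\exp\big\{D\big(\eta(s)^{1+1/D}-s\big)\big\}\,ds
\]
is bounded by a constant depending only on $D$.
This is (\ref{eqn:MT}) for $v$.
Since $|u|$ is equimeasurable with $|u_*|\leq|v|$, it holds for $u$ as well.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Majorization in One Complex Variable}
\label{sec:app}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We prove (\ref{eqn:planar}). The differential inequality (\ref{eqn:ODE}) is
that of \cite{DTG16} for the quantum attenuator, and the passage to a
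classical limit follows the idea of \cite{LS14,DeP18}.

The equality in (\ref{eqn:planar}) is $\tr T_f=\tr T_{f^*}$.
For the inequality we may assume, by approximation in $L^1$, that $f$ is
bounded, has compact support and is not almost everywhere zero.
For $s\in\R$ put
\[
\sigma_s:=\int_{\C}f(w)\,k_{e^{-s/2}w}k_{e^{-s/2}w}^*\,\frac{dw}{\pi},
\]
and let $S_k(s)$ be the sum of the $k$ largest eigenvalues of $\sigma_s$.
Then $\sigma_0=T_f$, and $s\mapsto\sigma_s$ is continuously differentiable in
trace norm. So the $S_k$ are bounded and locally Lipschitz, uniformly in $k$.

Let $a$ denote differentiation on $\cF_1$. Its adjoint $a^*$ is multiplication
by the variable, $aa^*-a^*a=I$, and $ak_w=\overline{w}k_w$.
Differentiating the integrand gives
\[
\sigma_s'=a\sigma_sa^*-\tfrac12(a^*a\,\sigma_s+\sigma_s\,a^*a).
\]
Fix $s$, and let $e_0,e_1,\dots$ be an orthonormal basis of eigenvectors of
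$\sigma_s$, with eigenvalues $\mu_0\geq\mu_1\geq\dots>0$.
Each $e_i=\mu_i^{-1}\sigma_se_i$ is an integral of the vectors $k_w$ over a
compact set, so it lies in the domains of $a$, $a^*$ and $a^*a$.
Put $c_{ij}:=|\bra a^*e_i,e_j\ket|^2$. Then
\[
\sum_j(c_{ij}-c_{ji})=\|a^*e_i\|^2-\|ae_i\|^2=1 .
\]
Now $S_k(s)$ is the maximum of $\tr\Pi\sigma_s$ over projections $\Pi$ of rank
$k$. Hence, where $S_k$ is differentiable,
\begin{align}
S_k'(s)&=\sum_{i<k}\bra\sigma_s'e_i,e_i\ket
=\sum_{i<k\leq j}(\mu_jc_{ij}-\mu_ic_{ji})\nonumber\\
&\leq\mu_k\sum_{i<k\leq j}(c_{ij}-c_{ji})
=k\mu_k=k\{S_{k+1}(s)-S_k(s)\}.
\label{eqn:ODE}
\end{align}

Let $(Y_r)_{r\geq 0}$ be the Yule process, which starts at $k$ and jumps from
$j$ to $j+1$ at rate $j$.
By (\ref{eqn:ODE}), $r\mapsto\bE[S_{Y_r}(-r)]$ is nondecreasing.
Define the bounded continuous function
\[
m(\xi):=\int_{|w|^2<\xi}f^*(w)\,\frac{dw}{\pi}.
\]
For a projection $\Pi$ of rank $j$, the function
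$w\mapsto\|\Pi k_{e^{-s/2}w}\|^2$ takes values in $[0,1]$ and has integral
$je^{s}$ with respect to $dw/\pi$. Thus $S_j(s)\leq m(je^s)$.
As $r\to\infty$, $e^{-r}Y_r$ converges in distribution to a gamma variable
$\Gamma_k$ with parameter $k$. Consequently
\begin{align*}
S_k(0)&\leq\lim_{r\to\infty}\bE[m(e^{-r}Y_r)]=\bE[m(\Gamma_k)]\\
&=\int_{\C}f^*(w)\,e^{-|w|^2}\sum_{j<k}\frac{|w|^{2j}}{j!}\,\frac{dw}{\pi}
=\sum_{j<k}\nu_j ,
\end{align*}
which is (\ref{eqn:planar}).
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}
\small

\bibitem{AR17}
K. Adhikari and N. K. Reddy,
Hole probabilities for finite and infinite Ginibre ensembles,
Int. Math. Res. Not. (2017), 6694--6730.

\bibitem{Alh24}
M. A. Alhejji,
Refining Ky Fan's majorization relation with linear programming,
preprint (2024).

\bibitem{ABM}
J. L. Arocha, J. Bracho and L. Montejano,
Extremal inscribed and circumscribed complex ellipsoids,
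Beitr. Algebra Geom. {\bf 63} (2022).

\bibitem{Ber14}
R. J. Berman,
Determinantal point processes and fermions on complex manifolds:
large deviations and bosonization,
Commun. Math. Phys. {\bf 327} (2014), 1--47.

\bibitem{BB14}
R. J. Berman and B. Berndtsson,
Symmetrization of plurisubharmonic and convex functions,
Indiana Univ. Math. J. {\bf 63} (2014), 345--365.

\bibitem{BB10}
R. Berman and S. Boucksom,
Growth of balls of holomorphic sections and energy at equilibrium,
Invent. Math. {\bf 181} (2010), 337--394.

\bibitem{CE20}
L. Charles and B. Estienne,
Entanglement entropy and Berezin--Toeplitz operators,
Commun. Math. Phys. {\bf 376} (2020), 521--554.

\bibitem{DeP18}
G. De Palma,
The Wehrl entropy has Gaussian optimizers,
Lett. Math. Phys. {\bf 108} (2018), 97--116.

\bibitem{DTG16}
G. De Palma, D. Trevisan and V. Giovannetti,
Passive states optimize the output of bosonic Gaussian quantum channels,
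IEEE Trans. Inform. Theory {\bf 62} (2016), 2895--2906.

\bibitem{Eum26}
K. Eum,
Large deviation principle for determinantal point processes on Stein
manifolds, arXiv:2610.17669.

\bibitem{Fie71}
M. Fiedler,
Bounds for the determinant of the sum of hermitian matrices,
Proc. Amer. Math. Soc. {\bf 30} (1971), 27--31.

\bibitem{GT01}
D. Gilbarg and N. S. Trudinger,
{\it Elliptic Partial Differential Equations of Second Order},
Springer, 2001.

\bibitem{Hoe56}
W. Hoeffding,
On the distribution of the number of successes in independent trials,
Ann. Math. Statist. {\bf 27} (1956), 713--721.

\bibitem{HKPV06}
J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag,
Determinantal processes and independence,
Probab. Surv. {\bf 3} (2006), 206--229.

\bibitem{JLM93}
B. Jancovici, J. L. Lebowitz and G. Manificat,
Large charge fluctuations in classical Coulomb systems,
J. Stat. Phys. {\bf 72} (1993), 773--787.

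\bibitem{KL09}
I. Klich and L. Levitov,
Quantum noise as an entanglement meter,
Phys. Rev. Lett. {\bf 102} (2009), 100502.

\bibitem{LL01}
E. H. Lieb and M. Loss,
{\it Analysis}, 2nd ed., Amer. Math. Soc., 2001.

\bibitem{LS14}
E. H. Lieb and J. P. Solovej,
Proof of an entropy conjecture for Bloch coherent spin states and its
generalizations, Acta Math. {\bf 212} (2014), 379--398.

\bibitem{Lin01}
N. Lindholm,
Sampling in weighted $L^p$ spaces of entire functions in $\C^n$ and estimates
of the Bergman kernel, J. Funct. Anal. {\bf 182} (2001), 390--426.

\bibitem{MKS21}
T. Matsui, M. Katori and T. Shirai,
Local number variances and hyperuniformity of the Heisenberg family of
determinantal point processes,
J. Phys. A: Math. Theor. {\bf 54} (2021), 165201.

\bibitem{Mos71}
J. Moser,
A sharp form of an inequality by N. Trudinger,
Indiana Univ. Math. J. {\bf 20} (1971), 1077--1092.

\bibitem{NR24}
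F. Nicola and F. Riccardi,
The quantitative isoperimetric inequality for the Hilbert--Schmidt norm of
localization operators, preprint (2024).

\bibitem{NRT25}
F. Nicola, F. Riccardi and P. Tilli,
The isoperimetric inequality for partial sums of Toeplitz eigenvalues in the
Fock space, preprint (2025).

\bibitem{NT22}
F. Nicola and P. Tilli,
The Faber--Krahn inequality for the short-time Fourier transform,
Invent. Math. {\bf 230} (2022), 1--30.

\bibitem{Opp30}
A. Oppenheim,
Inequalities connected with definite Hermitian forms,
J. London Math. Soc. {\bf 5} (1930), 114--119.

\bibitem{ST03}
T. Shirai and Y. Takahashi,
Random point fields associated with certain Fredholm determinants I:
fermion, Poisson and boson point processes,
J. Funct. Anal. {\bf 205} (2003), 414--463.

\bibitem{Sim05}
B. Simon,
{\it Trace Ideals and Their Applications}, 2nd ed., Amer. Math. Soc., 2005.

\bibitem{Tor18}
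S. Torquato,
Hyperuniform states of matter, Phys. Rep. {\bf 745} (2018), 1--95.

\end{thebibliography}

\end{document}
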